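\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\no}{\backslash}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\Ltwo}[1]{\left\|#1\right\|_{L^2}}

\begin{document}
\title{Coverage of LOCO-AdaMP: A Short Proof via Replace-One Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive minipatch ensembles use a single data set to learn which features to sample, to fit a predictor, and to measure leave-one-covariate-out (LOCO) feature importance. Cheng and Zheng showed that the resulting LOCO-AdaMP confidence intervals are asymptotically valid, through a long analysis of the algorithm with up to two observations deleted. We give a short, self-contained proof. One deterministic comparison of two runs of the algorithm controls both the Monte Carlo error and the influence of an observation, and a replace-one bound in $L^2$ is the only stability estimate needed. The argument also lowers the cost of each adaptive iteration from order $m^4$ to order $m^2$, where $m$ is the minipatch feature size. It gives the original theorem under the original assumptions whenever the number of iterations is bounded or $m$ exceeds a constant. Such a proviso is necessary: the original rate conditions omit a constant that compounds over iterations, and we show by example that they do not ensure coverage when $m$ is fixed and the number of iterations grows.
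\end{abstract}

\section{Introduction}
Feature importance scores are a common way to explain a fitted model, and they are much more useful when they come with confidence intervals. Valid intervals are easy to obtain from held-out data. They are harder to justify when every observation has already been used for training.

\paragraph{LOCO Importance.} The leave-one-covariate-out (LOCO) importance of a feature is the increase in test error when the model is trained without it \citep{lei}. \citet{gan} estimate it without held-out data for \emph{minipatch ensembles}, which average a base learner over random subsets of observations and features: to leave out an observation or a feature, one discards the minipatches that contain it. \citet{cz} combine this idea with the adaptive feature sampling of \citet{lz}. Their main theorem states that the resulting procedure, LOCO-AdaMP, has asymptotically exact coverage.

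\paragraph{Challenges in Proving Coverage.} The sampling probabilities are learned from all the data, so a discarded observation still influences the remaining minipatches. To bound this influence, \citet{cz} rerun the algorithm with every set of at most two observations deleted. Their appendix contains fifteen lemmas and three separate inductions over the iterations, and it imports four lemmas from \citet{lz} and two theorems from \citet{bayle}. Our goal is a proof that is short and depends on none of these results.

\subsection{Main Contributions}
After recalling the procedure in Section~\ref{sec:method}, we establish the following.
\begin{itemize}
\item In Section~\ref{sec:theory} we state a coverage theorem, which Appendix~\ref{sec:proofs} proves from four elementary lemmas. The outside tools are Bernstein's inequality, the sub-Gaussian maximal inequality, the Efron--Stein inequality, and the classical limit theorems for independent variables. No assumption is made about runs on samples with deleted observations.
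\item Each iteration costs a factor $Lm^2$ in our bounds, for a constant $L$. The theorem of \citet{cz} follows whenever the number of iterations $T$ is bounded or $m\ge\sqrt L$ (Corollary~\ref{cor:cz}). In the remaining regime that theorem, read literally, can fail. Appendix~\ref{sec:example} gives a counterexample, which plays no role in the coverage proof.
\end{itemize}

\subsection{Related Work}
The closest work is \citet{cz}, which contains the only earlier proof that we know of. We keep four of its ideas: comparing the algorithm with its infinite-ensemble version, tracking the $\ell_1$ error together with the error at the least important features, discarding unusually large feature sets, and making the sampling probabilities independent of two swapped observations. Versions of our Lemmas~\ref{lem:score}(b) and~\ref{lem:mc} are due to \citet{lz}; we derive both from a single inequality.

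The passage from stability to normality is also known. \citet{bayle} prove a central limit theorem for cross-validation under loss stability, which \citet{gan} apply to uniformly sampled minipatches. Our covariance calculation in Section~\ref{sec:clt} is the weak-correlation argument of \citet{bkz}; see also \citet{fv}. The capped weights in the update rule have a form familiar from online learning \citep{wk}. We analyze them using monotonicity and conservation of mass, in the spirit of \citet{ct}.

\section{LOCO Inference for Adaptive Minipatch Ensembles}\label{sec:method}
We first describe the procedure of \citet{cz}. Let $\bZ=(Z_1,\dots,Z_N)$ and a test point $Z_0$ be i.i.d.\ from $\cP$, with $Z_i=(X_i,Y_i)\in\bbR^M\times\bbR$. Given an unordered sample $W$ of size $n$ and a nonempty feature set $F\subset[M]$, the base learner $H$ predicts $H(W_F)(x_F)$ at $x$. Sampling probabilities belong to $\cQ=\{q\in[0,\delta]^M:\sum_lq_l=m\}$. Under $\bbP_q$, a random set $F$ contains each feature $l$ independently with probability $q_l$.

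\paragraph{Adaptive Minipatch Ensembles.} Start from $q^{(1)}=\frac mM\mathbf 1$ and repeat the following for $t=1,\dots,T$.
\begin{itemize}
\item[(i)] \emph{Training.} Draw $K_t$ independent minipatches $(I_k,F_k)$. Here $I_k$ is a uniform $n$-subset of $[N]$ and, independently, $F_k\sim\bbP_{q^{(t)}}(\cdot\mid F\ne\emptyset)$. Let $\mu_k$ be the base learner fitted on $(I_k,F_k)$.
\item[(ii)] \emph{Feature importance.} Let $\mu_{-i}$ be the average of the $\mu_k$ with $i\notin I_k$, and let $\mu_{-i}^{-l}$ be the average of those that also have $l\notin F_k$. An empty average is zero. Set
\[
\hat\Delta^{(t)}_l(Z_i)=\big(Y_i-\mu_{-i}^{-l}(X_i)\big)^2-\big(Y_i-\mu_{-i}(X_i)\big)^2,
\qquad \bar\Delta^{(t)}_l=\frac1N\sum_{i=1}^N\hat\Delta^{(t)}_l(Z_i).
\]
\item[(iii)] \emph{Update.} Set $q^{(t+1)}=U(\bar\Delta^{(t)})$. For $s\in\bbR^M$ and a fixed constant $c_0>0$,
\begin{equation}\label{eq:update}
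w_l=s_l-\min_ks_k+\frac{c_0}M,\qquad U(s)_l=\frac{m\,(w_l\wedge\tau)}{\sum_k(w_k\wedge\tau)},
\end{equation}
where $\tau$ is the largest number in $(0,\max_lw_l]$ for which every $U(s)_l$ is at most $\delta$.
\end{itemize}

\paragraph{Inference target and confidence interval.} Let $\mu^{(T)}$ be the average of the $K_T$ predictors of the last iteration. Let $\mu^{(T)}_{\no j}$ be the average of $K_T$ further predictors, drawn in the same way but conditionally on $j\notin F$. The target is
\[
\Delta_j^{(T)}=\bbE_0\Big[\big(Y_0-\mu^{(T)}_{\no j}(X_0)\big)^2-\big(Y_0-\mu^{(T)}(X_0)\big)^2\Big],
\]
where $\bbE_i$ denotes integration over $Z_i$ alone. The interval is $\hat\bbC_j=\bar\Delta_j^{(T)}\pm z_{\alpha/2}\hat\sigma_j/\sqrt N$, where $\hat\sigma_j$ is the sample standard deviation of $\hat\Delta_j^{(T)}(Z_1),\dots,\hat\Delta_j^{(T)}(Z_N)$ and $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.

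\section{Coverage Guarantees}\label{sec:theory}
\subsection{Theoretical Statement}
For a sample $V$, let $\mu_F(x;V)$ be the average of $H(W_F)(x_F)$ over all $n$-point subsamples $W$ of $V$. With infinitely many minipatches, the score of feature $l$ at $z=(x,y)$ is
\[
h_l(z,V,q)=\big(y-\bbE_q[\mu_F(x;V)\mid F\ne\emptyset,\ l\notin F]\big)^2-\big(y-\bbE_q[\mu_F(x;V)\mid F\neq\emptyset]\big)^2.
\]
Its leave-one-out average is $\bar h_l(V,q)=|V|^{-1}\sum_{z\in V}h_l(z,V\no z,q)$.

A \emph{run} is a sequence $(q^{(t)},s^{(t)})_{t\le T}$ with $q^{(1)}=\frac mM\mathbf 1$ and $q^{(t+1)}=U(s^{(t)})$. The \emph{actual run} has $s^{(t)}=\bar\Delta^{(t)}$. The \emph{ideal run on $V$} has $s^{(t)}=\bar h(V,q^{(t)})$, and we write $q^{*(t)}(V)$ for its probabilities. Fix a feature $j$ and put
\[
\phi(z,V)=h_j\big(z,V,q^{*(T)}(V)\big),\qquad \bar\phi(z)=\bbE\,\phi(z,\bZ),\qquad \sigma_j^2=\mathrm{Var}\,\bar\phi(Z_0)>0.
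\]
Everything may depend on $N$ except $\alpha$ and the constants $B,c_0,c_1,c_2,C_0$. Each of the following assumptions is made by \citet{cz}.

\begin{assumption}[Boundedness]\label{ass:bdd}
The response and all base predictions are at most $B$ in absolute value.
\end{assumption}

\begin{assumption}[Base model stability]\label{ass:stb}
Let $\zeta,\zeta',Z_0$ and the $n-1$ points of $W$ be i.i.d.\ from $\cP$, and let $|F|\le4\max\{m,\log n\}$. Conditionally on $W$ and $X_0$, the difference $H((W\cup\zeta)_F)(X_{0,F})-H((W\cup\zeta')_F)(X_{0,F})$ has $\psi_2$-norm at most $\stb(n)$.
\end{assumption}

\begin{assumption}[Minipatch size]\label{ass:size}
$\max\big\{\frac nN,\frac{\delta}{1-e^{-m}},\frac m{\delta M}\big\}\le c_1<1$ and $\delta\ge c_2>0$.
\end{assumption}

Call a run \emph{regular} if, for every $t\le T$, some minimizer $l$ of $s^{(t)}$ satisfies $q_l^{(t')}\le C_0m/M$ for all $t'\le t$.

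\begin{assumption}[Least important features]\label{ass:reg}
Almost surely, the actual run and the ideal run on $\bZ$ are regular.
\end{assumption}

\citet{cz} also impose conditions of this kind across all pairs of ideal runs with up to two observations deleted. We do not need them.

\begin{assumption}[Third moment]\label{ass:third}
$\sup_N\bbE|\bar\phi(Z_0)-\bbE\bar\phi(Z_0)|^3/\sigma_j^3<\infty$.
\end{assumption}

With $K=\min_tK_t$, the error introduced by one iteration is measured by
\[
\varepsilon=\frac{n\,\stb(n)\sqrt{\log(MN)}+1}{N}+\sqrt{\frac{M\log(MN)}{mK}}.
\]

\begin{theorem}[Coverage Guarantee]\label{thm:main}
There is a constant $L$, depending only on $B,c_0,c_1,c_2,C_0$, with the following property. If Assumptions~\ref{ass:bdd}--\ref{ass:third} hold, $T\le MN$, and
\begin{equation}\label{eq:rate}
\gamma:=(Lm^2)^{T-1}\varepsilon=o\big(\sigma_j/\sqrt N\big),
\end{equation}
then $\lim_{N\to\infty}\bbP\big(\Delta_j^{(T)}\in\hat\bbC_j\big)=1-\alpha$.
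\end{theorem}

In place of \eqref{eq:rate}, \citet{cz} assume
\begin{equation}\label{eq:czrate}
N\gg\frac{m^{8(T-1)}}{\sigma_j^2}\big(n^2\stb^2(n)\log(MN)+1\big),\qquad
K\gg m^{8T-9}\Big(\frac N{\sigma_j^2}+1\Big)M\log(MN).
\end{equation}

\begin{corollary}[Theorem 1 of Cheng and Zheng]\label{cor:cz}
Suppose that Assumptions~\ref{ass:bdd}--\ref{ass:third} and \eqref{eq:czrate} hold and $T\le MN$. If $T$ is bounded or $m\ge\sqrt L$, then $\bbP(\Delta_j^{(T)}\in\hat\bbC_j)\to1-\alpha$.
\end{corollary}
\begin{proof}
By \eqref{eq:czrate}, $m^{4(T-1)}\varepsilon=o(\sigma_j/\sqrt N)$. This quantity differs from $\gamma$ by the factor $(L/m^2)^{T-1}$, which is bounded in both cases because $m\ge1-e^{-m}\ge\delta\ge c_2$.
\end{proof}

\paragraph{The role of the constant.} The condition on $T$ and $m$ does not appear in the statement of \citet{cz}. However, each step of their inductions (their Claims 1--3) enlarges a constant that is denoted by the same letter throughout. The factor that their argument delivers is therefore $(Cm^4)^{T-1}$, not $m^{4(T-1)}$. If \eqref{eq:czrate} is understood to include such a constant for each iteration, then it implies \eqref{eq:rate} for all $m$ and $T$, and no proviso is needed. If it is read literally, the proviso cannot be dropped.

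\begin{prop}\label{prop:example}
For every fixed integer $m\ge1$ there is an example with $T\asymp\log N$ that satisfies all hypotheses of \citet[Theorem 1]{cz}, including \eqref{eq:czrate}, and in which $\lim_N\bbP(\Delta_1^{(T)}\in\hat\bbC_1)<1-\alpha$ for some $\alpha\in(0,1)$.
\end{prop}

\subsection{Proof Sketch}
\paragraph{One function for all scores.} The actual and ideal scores are values of the same rational function $\Psi$ at unnormalized averages. Conditioning on $F\ne\emptyset$ cancels in the ratios, and a Lipschitz bound for $\Psi$ covers changes in the data, in $q$, and in the sampled minipatches.

\paragraph{Main idea: one comparison of runs.} A run whose scores are nearly ideal for a sample $V$ stays close to the ideal run on $V$. We use this deterministic fact twice. The actual run is nearly ideal for $\bZ$, and the ideal run on $\bZ$ is nearly ideal for $\bZ$ with one observation replaced.

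\paragraph{Resampling instead of deleting.} Assumption~\ref{ass:stb} can be applied once $q$ is independent of the two observations being swapped. We achieve this by resampling them. Resampling preserves the law of the data, so two replacements cost at most twice as much in $L^2$ as one. The recursion thus closes on replace-one stability, which is also exactly what the central limit argument needs.

\section{Discussion}
The coverage of LOCO-AdaMP rests on two facts: one observation has little effect on a bagged predictor, and the update rule amplifies errors by a controlled factor. Proposition~\ref{prop:example} shows that the amplification is real, since $O(\log N)$ iterations can turn sampling noise into a choice between different ensembles. We do not know whether the order $m^2$ of the factor is optimal.

\begin{thebibliography}{9}
\bibitem[Bayle et~al.(2020)]{bayle}
P.~Bayle, A.~Bayle, L.~Janson, and L.~Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020. arXiv:2007.12671.
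\bibitem[Bousquet et~al.(2020)]{bkz}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020. arXiv:1910.07833.
\bibitem[Cheng and Zheng(2026)]{cz}
Y.~Cheng and L.~Zheng. LOCO-AdaMP: Built-in LOCO inference for adaptive minipatch ensembles with enhanced prediction. arXiv:2609.36396, 2026.
\bibitem[Crandall and Tartar(1980)]{ct}
M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78:385--390, 1980.
\bibitem[Feldman and Vondr\'ak(2018)]{fv}
V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018. arXiv:1812.09859.
\bibitem[Gan et~al.(2022)]{gan}
L.~Gan, L.~Zheng, and G.~I. Allen. LOCO feature importance inference without data splitting via minipatch ensembles. arXiv:2206.02088, 2022.
\bibitem[Lei et~al.(2018)]{lei}
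J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman. Distribution-free predictive inference for regression. \emph{J. Amer. Statist. Assoc.}, 113:1094--1111, 2018.
\bibitem[Liu and Zheng(2026)]{lz}
X.~Liu and L.~Zheng. Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126, 2026.
\bibitem[Warmuth and Kuzmin(2008)]{wk}
M.~K. Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{J. Mach. Learn. Res.}, 9:2287--2320, 2008.
\end{thebibliography}

\appendix

\section{Proofs of Main Theoretical Results}\label{sec:proofs}
\subsection{Definitions and Notations}
The letter $C$ denotes constants that depend only on $B,c_0,c_1,c_2,C_0$, and in particular not on $t$. Recall that $m\ge c_2$. We will choose $L\ge c_2^{-2}$, so that $\varepsilon\le\gamma$. Since $\sigma_j\le C$, condition \eqref{eq:rate} gives $\varepsilon\to0$, and we take $N$ large throughout.

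Let $Z_1',\dots,Z_N'$ be further independent draws from $\cP$. We write $\bZ_{\no i}$ for $\bZ$ with $Z_i$ deleted and $\bZ^i$ for $\bZ$ with $Z_i$ replaced by $Z_i'$.

\paragraph{Unnormalized averages.} Given $z=(x,y)$ and a sample $V$, let $g(F)=(1,\mu_F(x;V))\in\bbR^2$ for $F\neq\emptyset$, and let $g(\emptyset)=0$. Define
\begin{gather*}
a_0(z,V,q)=\bbE_q\,g(F),\qquad a_l(z,V,q)=\bbE_q\,g(F\cup\{l\})\quad(l\in[M]),\\
\Gamma(z,V,V',q)=\max_{0\le l\le M}\big|a_l(z,V,q)-a_l(z,V',q)\big|.
\end{gather*}
All of these are bounded by $C$. Sets drawn from $\bbP_q$ and $\bbP_{\tilde q}$ using common uniform variables differ with probability at most $\|q-\tilde q\|_1$. Hence
\begin{equation}\label{eq:alip}
|a_l(z,V,q)-a_l(z,V,\tilde q)|\le C\|q-\tilde q\|_1,\qquad 0\le l\le M.
\end{equation}

\paragraph{Distance between runs.} For two regular runs $(q^{(t)},s^{(t)})$ and $(\tilde q^{(t)},\tilde s^{(t)})$, let $p^{(t)}=q^{(t)}\wedge\tilde q^{(t)}$ coordinatewise, and let
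\[
J_t=\{l:p_l^{(t')}\le C_0m/M\text{ for all }t'\le t\}.
\]
These sets decrease with $t$. By regularity, $J_t$ contains a minimizer of $s^{(t)}$ and a minimizer of $\tilde s^{(t)}$. Put
\[
\|x\|_{(t)}=\|x\|_1+M\max_{l\in J_t}|x_l|,\qquad D_t=\|q^{(t)}-\tilde q^{(t)}\|_{(t)}.
\]
Note that $D_1=0$, $\|\mathbf 1\|_{(t)}=2M$, and $\|p^{(t)}\|_{(t)}\le(1+C_0)m$.

\subsection{Proof of Theorem~\ref{thm:main}}
We use four lemmas, which are proved in Section~\ref{sec:lemmas}. The first two are deterministic.

\begin{lem}[Scores]\label{lem:score}
For $q,\tilde q\in\cQ$ and $l\in[M]$,
\begin{itemize}
\item[(a)] $|h_l(z,V,q)|\le Cq_l$;
\item[(b)] $|h_l(z,V,q)-h_l(z,V,\tilde q)|\le C|q_l-\tilde q_l|+C(q_l\wedge\tilde q_l)\|q-\tilde q\|_1$;
\item[(c)] $|h_l(z,V,q)-h_l(z,V',q)|\le Cq_l\,\Gamma(z,V,V',q)$.
\end{itemize}
\end{lem}

\begin{lem}[Comparison of runs]\label{lem:compare}
Let $(q^{(t)},s^{(t)})$ and $(\tilde q^{(t)},\tilde s^{(t)})$ be regular runs, the second being the ideal run on $V$. If $t<T$, $0\le\eta\le C$, and
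\[
|s_l^{(t)}-\bar h_l(V,q^{(t)})|\le\eta\,(q_l^{(t)}+m/M)\quad\text{for all }l,
\]
then $D_{t+1}\le Cm^2(D_t+\eta)$.
\end{lem}

\begin{lem}[Monte Carlo error]\label{lem:mc}
On an event $\cE$ with $\bbP(\cE^c)\le CN^{-2}$, the actual run satisfies
\[
|\hat\Delta_l^{(t)}(Z_i)-h_l(Z_i,\bZ_{\no i},q^{(t)})|\le C\varepsilon\,(q_l^{(t)}+m/M)\quad\text{for all }t,i,l.
\]
\end{lem}

\begin{lem}[Resampling]\label{lem:resample}
Let $q(\cdot)$ be a $\cQ$-valued statistic with $\bbE\|q(\bZ)-q(\bZ^i)\|_1^2\le d^2$ for all $i$. Let $V$ and $V'$ each consist of at least $N-1$ of the variables $Z_0,\dots,Z_N,Z_1',\dots,Z_N'$, and let $z$ be one of these variables that belongs to neither. If $V'$ is obtained from $V$ by replacing or deleting one point, then
\[
\Ltwo{\Gamma(z,V,V',q(\bZ))}\le C(\varepsilon+d).
\]
\end{lem}

\subsubsection{Stability of the Sampling Probabilities}
First compare the actual run with the ideal run on $\bZ$. On $\cE$, Lemma~\ref{lem:compare} applies with $\eta=C\varepsilon$ and gives $D_{t+1}\le Cm^2(D_t+\varepsilon)$.

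Next compare the ideal runs on $\bZ$ and $\bZ^i$. The latter is almost surely regular because $\bZ^i$ has the law of $\bZ$. Denote their distance by $D_t^i$ and put $d_t=\max_i\Ltwo{D_t^i}$. Let $q=q^{*(t)}(\bZ)$. Applying Lemma~\ref{lem:score}(a) to the $i$th summand of $\bar h_l$ and Lemma~\ref{lem:score}(c) to the others gives
\[
|\bar h_l(\bZ,q)-\bar h_l(\bZ^i,q)|\le\eta\,q_l,\qquad
\eta=\frac CN\Big(1+\sum_{k\ne i}\Gamma(Z_k,\bZ_{\no k},\bZ^i_{\no k},q)\Big)\le C.
\]
By Lemma~\ref{lem:resample}, $\Ltwo\eta\le C(\varepsilon+d_t)$. Taking $L^2$ norms in Lemma~\ref{lem:compare}, we get $d_{t+1}\le Cm^2(d_t+\varepsilon)$.

Let $C_1$ be a constant that works in both recursions, and set $L=C_1+c_2^{-2}$. Then $D_t+\varepsilon$ and $d_t+\varepsilon$ start at $\varepsilon$ and grow by a factor of at most $C_1m^2+1\le Lm^2$ at each step. Therefore
\begin{equation}\label{eq:qstab}
\|q^{(T)}-q^{*(T)}(\bZ)\|_1\le\gamma\ \text{ on }\cE,\qquad
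\bbE\|q^{*(T)}(\bZ)-q^{*(T)}(\bZ^i)\|_1^2\le\gamma^2.
\end{equation}

\subsubsection{Proving Asymptotic Normality}\label{sec:clt}
Write $A\approx A'$ when $\Ltwo{A-A'}\le C\gamma$, and let $q^*=q^{*(T)}(\bZ)$. All scores are bounded and $\bbP(\cE^c)\le C\gamma^2$, so $\cE^c$ does not affect such relations. By \eqref{eq:qstab} and Lemma~\ref{lem:score}(b), we may switch among $q^{(T)}$, $q^*$ and $q^{*(T)}(\bZ^i)$ inside $h_j$. By \eqref{eq:qstab} and Lemmas~\ref{lem:score}(c) and~\ref{lem:resample}, at $q^*$ we may replace or delete one training point. Thus
\begin{align}
\phi(Z_0,\bZ)&\approx h_j(Z_0,\bZ^i,q^*)\approx\phi(Z_0,\bZ^i),\label{eq:phi}\\
\hat\Delta_j^{(T)}(Z_i)&\approx h_j(Z_i,\bZ_{\no i},q^{(T)})\approx h_j(Z_i,\bZ_{\no i},q^*)\approx h_j(Z_i,\bZ^i,q^*)\approx\phi(Z_i,\bZ^i),\label{eq:est}\\
\Delta_j^{(T)}&\approx\bbE_0h_j(Z_0,\bZ,q^{(T)})\approx\bbE_0\phi(Z_0,\bZ)\approx\bbE_0\phi(Z_0,\bZ^i)=\bbE_i\phi(Z_i,\bZ^i).\label{eq:target}
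\end{align}
The first step of \eqref{eq:est} is Lemma~\ref{lem:mc}. For the first step of \eqref{eq:target}, condition on $Z_0$, $\bZ$ and $q^{(T)}$. Each of $\mu^{(T)}(X_0)$ and $\mu_{\no j}^{(T)}(X_0)$ is then an average of $K_T$ bounded i.i.d.\ terms, so it is within $BK^{-1/2}\le C\gamma$ of its mean in $L^2$. These two means are the predictions that appear in $h_j(Z_0,\bZ,q^{(T)})$.

Let $\Pi_i=\mathrm{Id}-\bbE_i$. These are commuting orthogonal projections on square-integrable functions of the data. Put
\[
\xi_i=\bar\phi(Z_i)-\bbE\bar\phi(Z_0),\qquad \psi_i=\phi(Z_i,\bZ^i)-\bar\phi(Z_i),\qquad R_i=\Pi_i\psi_i.
\]
Subtracting \eqref{eq:target} from \eqref{eq:est} gives $\hat\Delta_j^{(T)}(Z_i)-\Delta_j^{(T)}\approx\xi_i+R_i$.

The pair $(Z_i,\bZ^i)$ has the law of $(Z_0,\bZ)$. The Efron--Stein inequality, applied conditionally on the test point, and \eqref{eq:phi} therefore give
\begin{equation}\label{eq:es}
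\bbE R_i^2\le\bbE\psi_i^2\le\frac12\sum_{k=1}^N\bbE\big(\phi(Z_0,\bZ)-\phi(Z_0,\bZ^k)\big)^2\le CN\gamma^2.
\end{equation}
For $k\ne i$ we have $\Pi_kR_i=\Pi_i\Pi_k\phi(Z_i,\bZ^i)$, which has $L^2$ norm at most $C\gamma$ by \eqref{eq:phi} and Jensen's inequality. Hence
\[
\bbE[R_iR_k]=\bbE[(\Pi_iR_i)(\Pi_kR_k)]=\bbE[(\Pi_kR_i)(\Pi_iR_k)]\le C\gamma^2.
\]
Summing over $i$ and $k$ shows that $N^{-1}\sum_iR_i\approx0$, and so
\[
\bar\Delta_j^{(T)}-\Delta_j^{(T)}\approx\frac1N\sum_{i=1}^N\xi_i.
\]
By \eqref{eq:rate}, Assumption~\ref{ass:third} and Lyapunov's theorem, $\sqrt N(\bar\Delta_j^{(T)}-\Delta_j^{(T)})/\sigma_j$ converges in distribution to a standard normal variable.

\subsubsection{Consistency of the Variance Estimate}
Let $\tilde\sigma$ be the sample standard deviation of $\bar\phi(Z_1),\dots,\bar\phi(Z_N)$. The variables $\xi_i^2/\sigma_j^2$ are uniformly integrable by Assumption~\ref{ass:third}, so the weak law of large numbers gives $\tilde\sigma/\sigma_j\to1$ in probability. The sample standard deviation is a seminorm, so \eqref{eq:est} and \eqref{eq:es} imply
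\[
\bbE(\hat\sigma_j-\tilde\sigma)^2\le\frac1{N-1}\sum_{i=1}^N\bbE\big(\hat\Delta_j^{(T)}(Z_i)-\bar\phi(Z_i)\big)^2\le CN\gamma^2=o(\sigma_j^2).
\]
Thus $\hat\sigma_j/\sigma_j\to1$ in probability, and Theorem~\ref{thm:main} follows from Slutsky's theorem. \qed

\subsection{Proofs of Key Lemmas}\label{sec:lemmas}
\subsubsection{Proof of Lemma~\ref{lem:score}}
For $u,v\in\bbR^2$ define
\[
\Psi(y,u,v)=\Big(y-\frac{u_2-v_2}{u_1-v_1}\Big)^2-\Big(y-\frac{u_2}{u_1}\Big)^2.
\]
Let $c=c_2(1-c_1)^2/2$. The function $\Psi$ is smooth on the compact convex set
\[
\cD=\{|y|,|u_2|,|v_2|\le B,\ \ v_1\ge0,\ \ v_1+c\le u_1\le1\}.
\]
It vanishes at $v=0$, so $|\Psi|+|\nabla_u\Psi|\le C|v|$ on $\cD$. The mean value theorem and $|\tilde v|\le|v|+|v-\tilde v|$ give, for points of $\cD$,
\begin{equation}\label{eq:psi}
|\Psi(y,u,v)-\Psi(y,\tilde u,\tilde v)|\le C\big(|v-\tilde v|+|v|\,|u-\tilde u|\big).
\end{equation}
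By independence, $\bbE_q[g(F)\ind(l\in F)]=q_la_l$. Therefore
\[
h_l(z,V,q)=\Psi(y,a_0,q_la_l).
\]
This point lies in $\cD$, because $u_1-v_1=\bbP_q(F\ne\emptyset)-q_l\ge1-e^{-m}-\delta\ge c_2(1-c_1)$. Parts (a) and (c) follow at once. For (b), we may assume $q_l\le\tilde q_l$. Writing $\tilde a_l=a_l(z,V,\tilde q)$, we have $|q_la_l-\tilde q_l\tilde a_l|\le q_l|a_l-\tilde a_l|+C|q_l-\tilde q_l|$, and \eqref{eq:alip} and \eqref{eq:psi} give the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:compare}}
We follow the error through the three stages of an iteration.

\paragraph{Scores.} By the hypothesis, Lemma~\ref{lem:score}(b) and $q_l^{(t)}\le p_l^{(t)}+|q_l^{(t)}-\tilde q_l^{(t)}|$,
\[
|s_l^{(t)}-\tilde s_l^{(t)}|\le C|q_l^{(t)}-\tilde q_l^{(t)}|+C\big(p_l^{(t)}+m/M\big)(D_t+\eta).
\]
Hence $\|s^{(t)}-\tilde s^{(t)}\|_{(t)}\le Cm(D_t+\eta)$.

\paragraph{Shifting.} Both minima are attained in $J_t$, so they differ by at most $\|s^{(t)}-\tilde s^{(t)}\|_{(t)}/M$. The weights in \eqref{eq:update} therefore satisfy
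\begin{equation}\label{eq:w}
\|w-\tilde w\|_{(t)}\le3\|s^{(t)}-\tilde s^{(t)}\|_{(t)}\le Cm(D_t+\eta).
\end{equation}

\paragraph{Capping.} Write $q,\tilde q$ for $q^{(t+1)},\tilde q^{(t+1)}$. With $\lambda=m/\sum_k(w_k\wedge\tau)$, maximality of $\tau$ gives either $\tau=\max_lw_l$ or $\lambda\tau=\delta$. In both cases $q_l=\delta\wedge\lambda w_l$. Likewise $\tilde q_l=\delta\wedge\tilde\lambda\tilde w_l$, and by symmetry we may assume $\lambda\le\tilde\lambda$.

Some $\tilde q_l$ is at most $m/M<\delta$, and every weight is at least $c_0/M$, so $\tilde\lambda\le m/c_0$. At most $m/\delta\le c_1M$ coordinates of $\tilde q$ equal $\delta$, so the other coordinates have total $\tilde w$-weight at least $(1-c_1)c_0$. Since $q$ and $\tilde q$ have the same sum,
\[
(\tilde\lambda-\lambda)(1-c_1)c_0\le\sum_l\big(\tilde q_l-\delta\wedge\lambda\tilde w_l\big)=\sum_l\big(q_l-\delta\wedge\lambda\tilde w_l\big)\le\lambda\|w-\tilde w\|_1.
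\]
Thus $\tilde\lambda/\lambda-1\le C\|w-\tilde w\|_1$. Now $\tilde q_l$ is within $\tilde\lambda|w_l-\tilde w_l|$ of $\delta\wedge\tilde\lambda w_l$, which lies between $q_l$ and $(\tilde\lambda/\lambda)q_l$. Treating the cases $\tilde q_l\le q_l$ and $\tilde q_l>q_l$ separately, we obtain
\[
|q_l-\tilde q_l|\le Cm|w_l-\tilde w_l|+Cp_l^{(t+1)}\|w-\tilde w\|_1.
\]
Since $J_{t+1}\subset J_t$, it follows that $D_{t+1}\le Cm\|w-\tilde w\|_{(t)}$. Together with \eqref{eq:w}, this proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:mc}}
Fix $t,i,l$, condition on $\bZ$ and the earlier iterations, and write $q=q^{(t)}$. Let
\[
\hat u=\frac1{K_t}\sum_k\ind(i\notin I_k)\,(1,\mu_k(X_i)),\qquad
\hat v=\frac1{K_t}\sum_k\ind(i\notin I_k,\,l\in F_k)\,(1,\mu_k(X_i)).
\]
Their means are $u=\theta a_0$ and $v=\theta q_la_l$, where $a_0,a_l$ are evaluated at $(Z_i,\bZ_{\no i},q)$ and $\theta=(1-n/N)/\bbP_q(F\ne\emptyset)\in[1-c_1,1/c_2]$. The factor $\theta$ cancels in $\Psi$, so $\Psi(Y_i,u,v)=h_l(Z_i,\bZ_{\no i},q)$. Also $u_1-v_1\ge2c$.

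The summands are bounded and i.i.d., and those of $\hat v$ have second moment at most $Cq_l$. Put $\nu=\log(MN)/K\le\varepsilon^2m/M$. By Bernstein's inequality, with probability at least $1-C(MN)^{-4}$,
\[
|\hat u-u|\le C(\sqrt\nu+\nu)\le C\varepsilon,\qquad
|\hat v-v|\le C(\sqrt{q_l\nu}+\nu)\le C\varepsilon(q_l+m/M).
\]
For large $N$ these bounds place $(Y_i,\hat u,\hat v)$ in $\cD$. Then $\hat\Delta_l^{(t)}(Z_i)=\Psi(Y_i,\hat u,\hat v)$, and \eqref{eq:psi} gives the stated inequality. A union bound over the at most $(MN)^2$ triples $(t,i,l)$ finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:resample}}
Suppose first that $V'$ is $V$ with $\zeta$ replaced by $\zeta'$. Recompute $q(\bZ)$ after substituting a fresh independent copy for each of $\zeta,\zeta'$ that occurs in $\bZ$, and call the result $r$. Each substitution preserves the law of the sample, so $\bbE\|q(\bZ)-r\|_1^2\le(2d)^2$. By \eqref{eq:alip}, it suffices to show that $\Ltwo{\Gamma(z,V,V',r)}\le C\varepsilon$.

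Condition on all variables except $\zeta$ and $\zeta'$; this fixes $r$ and $z=(x,y)$. The first coordinate of $a_l(z,V,r)-a_l(z,V',r)$ is zero. The second is $n/|V|$ times a combination of differences
\[
H((W\cup\zeta)_F)(x_F)-H((W\cup\zeta')_F)(x_F),
\]
with fixed nonnegative weights of total at most one. Let $b=\max\{m,\log n\}$. The terms with more than $4b$ features have total weight at most
\[
\bbP_r(|F|+1>4b)\le e^{1-4b}\,\bbE_re^{|F|}\le e^{1-4b+(e-1)m}\le e/n,
\]
so they contribute at most $C/N$. By Assumption~\ref{ass:stb} and the triangle inequality, the contribution of the other terms has $\psi_2$-norm at most $Cn\,\stb(n)/N$. The maximum absolute value of $M+1$ variables with $\psi_2$-norm at most one has $L^2$ norm at most $C\sqrt{\log(M+1)}$. This gives the required bound.

Finally, suppose that $V'=V\no\zeta$. Each $n$-point subsample of $V$ lies in equally many of the samples $V\no\zeta'$ with $\zeta'\in V$. Thus $a_l(z,V,q)$ is the average of the vectors $a_l(z,V\no\zeta',q)$. Each $V\no\zeta'$ equals $V'$ or differs from it by one replacement, so the first case and the triangle inequality apply. \qed

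\section{Proof of Proposition~\ref{prop:example}}\label{sec:example}
\paragraph{Construction.} Let $M=3m$ and $c_0=1$. Consider vectors $q=(\theta,\theta',\dots,\theta')$ with $\theta'=(m-\theta)/(M-1)$. Put $\pi(\theta)=\bbP_q(1\in F\mid F\neq\emptyset)$ and $\rho(\theta)=\bbP_q(1\in F\mid F\ne\emptyset,\,2\notin F)$, so that
\[
\frac1{\pi(\theta)}=1+\frac{1-\theta}\theta\big(1-(1-\theta')^{M-1}\big),\qquad
\frac1{\rho(\theta)}=1+\frac{1-\theta}\theta\big(1-(1-\theta')^{M-2}\big).
\]
Then $\pi<\rho$, and both functions have positive derivative. Let $\rho_0=\rho(1/3)$, $\theta_+=\delta$ and $\theta_-=m-(M-1)\delta$. Fix $\delta\in(1/3,1/2)$ so close to $1/3$ that $\theta_->0$ and $\pi(\theta_+)<\rho_0<2\rho(\theta_-)$.

Let $A$ be Bernoulli$(1/2)$, let $S$ be an independent uniform sign, and for a large constant $b$ set
\[
X=(bA,0,\dots,0),\qquad Y=bA(S+\rho_0)/2.
\]
Take $n=\lfloor N/2\rfloor$. The base learner ignores its training data and predicts $\kappa=1-n^{-1/2}$ times the sum of its input features. Let $T$ be odd, with $T\sim\log N/(10\log(2m))$. Writing
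\[
f_a(Z)=Y^2-(Y-abA)^2=ab^2A(S+\rho_0-a),
\]
we have $h_1=f_{\kappa\pi(\theta)}$, and $h_1-h_l=f_{\kappa\rho(\theta)}$ for $l\ge2$. In particular, the ideal run stays among the vectors above, with first coordinates $\theta_t\in[\theta_-,\theta_+]$.

\paragraph{Checking the hypotheses.} Assumptions~\ref{ass:bdd}--\ref{ass:size} hold with $\stb(n)=1/n$. Every sampling probability is at most $3m/M=1$, so Assumption~\ref{ass:reg} holds, also in the stronger form of \citet{cz}. For $j=1$, the function $\bar\phi$ is a bounded combination of the uncorrelated variables $AS$ and $A$, and the coefficient of $AS$ is bounded away from zero. Hence $\sigma_1\asymp1$ and Assumption~\ref{ass:third} holds. The first condition in \eqref{eq:czrate} holds because $m^{8(T-1)}\le N^{0.8+o(1)}$.

For fixed $N$, as $K\to\infty$, the actual scores and the target converge in probability to their ideal versions, by the law of large numbers and the continuity of $h_l$ and $U$. We choose $K$ so large that \eqref{eq:czrate} holds and these differences are all $o_p(N^{-1})$. It remains to study the ideal run.

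\paragraph{The dynamics.} Let $\beta(\theta)=N^{-1}\sum_if_{\kappa\rho(\theta)}(Z_i)$. By \eqref{eq:update}, $\theta_1=1/3$ and $\theta_{t+1}=\chi(\beta(\theta_t))$, where $\chi(x)$ is
\[
\frac{m(x_++1/M)}{1+x_++(M-1)x_-}\quad\text{clipped to }[\theta_-,\theta_+],
\]
and $x_\pm=\max\{\pm x,0\}$. The function $\chi$ does not depend on $b$ or $N$, and $\chi(0)=1/3$. It rises from $\theta_-$ to $\theta_+$ on a bounded interval, on which its slope is bounded away from zero.

In probability, $\beta$ converges in $C^1[\theta_-,\theta_+]$ to $b^2\rho(\rho_0-\rho)/2$. This limit vanishes at $1/3$ and has derivative $b^2\rho'(\rho_0-2\rho)/2<0$. Let $\Lambda=(2m)^{20}$. If $b$ is large enough, then with probability tending to one the map $\chi\circ\beta$ is nonincreasing, interchanges $\theta_-$ and $\theta_+$, and has slope at most $-\Lambda$ wherever it is not clipped.

By the central limit theorem, $\sqrt{2N}\beta(1/3)/(b^2\rho_0)$ converges in distribution to $G_0+\rho_0$, with $G_0$ standard normal. So $|\theta_2-\theta_1|\ge1/N$ with probability tending to one. The increments $|\theta_{t+1}-\theta_t|$ grow by a factor of at least $\Lambda$ per step until the orbit reaches an endpoint, after which it alternates between the endpoints. Since $\Lambda^{T-2}=N^{2+o(1)}$, this happens by time $T$. As $T$ is odd, $\theta_{T+1}-\theta_T$ has the sign of $\theta_2-\theta_1$. Hence, with probability tending to one, $\theta_T=\theta_-$ if $\beta(1/3)>0$ and $\theta_T=\theta_+$ otherwise.

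\paragraph{The limiting coverage.} The studentized statistic $\sqrt N(\bar\Delta_1^{(T)}-\Delta_1^{(T)})/\hat\sigma_1$ therefore converges in distribution to
\[
G=G_-\,\ind(G_0>-\rho_0)+G_+\,\ind(G_0<-\rho_0).
\]
Here $(G_0,G_-,G_+)$ is jointly normal with standard marginals and the same correlations as the variables $AS$ and $A(S+\rho_0-\pi(\theta_\pm))$. In particular,
\[
r_\pm^2:=\mathrm{corr}(G_0,G_\pm)^2=\frac1{1+(\rho_0-\pi(\theta_\pm))^2/2},
\]
so $r_+^2>r_-^2$. Since $\bbE[G_\pm^2\mid G_0]=1+r_\pm^2(G_0^2-1)$,
\[
\bbE G^2=1+(r_+^2-r_-^2)\,\frac{\rho_0e^{-\rho_0^2/2}}{\sqrt{2\pi}}>1.
\]
Consequently $\bbP(|G|>z)>\bbP(|G_0|>z)$ for some $z>0$. The law of $G$ has no atoms, so for the $\alpha$ with $z_{\alpha/2}=z$ the coverage converges to $\bbP(|G|\le z)<1-\alpha$. \qed

\end{document}
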